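# Learning General ELH Ontologies with Positive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that arbitrary ELH ontologies can be exactly learned in polynomial time once instance queries may contain disjunction. Queries and hypotheses may abbreviate repeated subconcepts, and every question of the learner can be answered in polynomial time. For ELH terminologies, ordinary positive existential queries suffice and no abbreviations are needed. The gain is due to nested disjunction: with rooted conjunctive queries, or with unions of conjunctive queries, EL terminologies are not polynomial query learnable, even when hypotheses use abbreviations. The rooted case answers a question of Ozaki, Persia and Mazzullo. Finally, our learner maintains query inseparability under arbitrary data updates, and the number of times it changes its hypothesis is polynomial in the size of the target alone.

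## 1 Introduction

An ontology is usually written by an engineer who knows the formalism, in conversation with an expert who knows the domain. Konev et al. (2018) and Konev, Ozaki and Wolter (2016) model this conversation by exact learning (Angluin 1988). In a membership query, the learner asks whether an unknown ontology and some data entail a query. In an equivalence query, it proposes an ontology and receives a counterexample if the proposal is wrong.

For EL, the logic underlying OWL 2 EL, the outcome has been negative. Polynomial learning is possible if complex concepts occur only on the left of inclusions, or only on the right. It fails when both kinds of inclusion are present, whether the examples are subsumptions, instance queries (IQs) or conjunctive queries (CQs).

Ozaki, Persia and Mazzullo (2020) therefore weaken the goal. They learn an ELH terminology that gives the right answers on one fixed data instance, and they identify restricted updates under which the answers stay right. They leave exact learning with rooted CQs open. They also observe that a richer query language helps both parties: the learner can ask better questions, and the teacher can give worse counterexamples.

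We show that this trade-off turns in the learner's favour when queries may nest disjunction. We call instance queries with disjunction *positive instance queries* (PIQs). With them, every ELH ontology can be learned in polynomial time up to logical equivalence. The data need not be fixed, and the target may be cyclic and have complex concepts on both sides of an inclusion. To our knowledge, no polynomial exact learning algorithm for all of EL was known for any query language.

| Queries | ELH terminologies | General ELH TBoxes |
|---|---|---|
| IQ, CQ | ✗ (known) | ✗ (known) |
| rooted CQ, unions of CQs | ✗ (Theorem 7) | ✗ (Theorem 7) |
| positive existential queries | ✓ (Theorem 6) | ? |
| PIQ, Datalog | ✓\* (Theorem 5) | ✓\* (Theorem 5) |

*Table 1: Exact learnability. ✓ stands for polynomial time learnability and ✗ for failure of polynomial query learnability. In starred entries, hypotheses use abbreviations. By Theorem 7, every ✗ persists with abbreviations.*

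Table 1 summarises the results. We also derive guarantees for data updates (Theorem 8) and for learning from random data (Theorem 9). Proofs not given in the main text are in the appendix.

**Related Work.** The closest works are the three papers on ontology learning cited above, which are surveyed by Ozaki (2021). Recent work on fitting ontologies to examples (Grosser and Lutz 2026) and on characterising them by examples (Funk, Hosemann and Lutz 2026) concerns non-interactive problems.

We reuse the following ideas.

- Keeping a list of premises and refining it by intersection is due to Angluin, Frazier and Pitt (1992). Our use of closures follows Arias, Balcázar and Tîrnăucă (2017). Konev et al. (2018) replace intersections by products.
- Alternating unfolding with minimisation comes from Konev, Ozaki and Wolter (2016). Our bound on refinement chains adapts arguments of Konev et al. (2018) and Funk, Jung and Lutz (2021).
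- Identifying states by tests goes back to Angluin (1987). Barlocco, Kupke and Rot (2019) use modal formulas as tests, with a teacher that exposes states and their successors.
- Encoding bits by two constants is a device of Gottlob and Schwentick (2012).
- Our lower bound combines the hidden paths of Konev et al. (2018) with the classical masking of a conjunction by complementary pairs (see Ozaki 2021).

## 2 Basic Definitions

**Ontologies and Queries.** *Concepts* are built by the rule $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$, with the usual semantics. We also view them as labelled trees. *Positive concepts* may in addition use $\sqcup$, including the empty disjunction.

An ELH *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ between concepts and role inclusions (RIs) $r\sqsubseteq s$. It is an EL TBox if it has no RIs. It is a *terminology* if each CI has a concept name on at least one side; CIs with the same name on the left are merged. An *ABox* is a finite set of assertions $A(a)$, $r(a,b)$ and, for convenience, $\top(a)$. The size $|\cdot|$ is string length, and $\mathsf{sub}(\mathcal T)$ is the set of subconcepts of $\mathcal T$.

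An *IQ* has the form $C(a)$ or $r(a,b)$. A *PIQ* is defined likewise, with $C$ a positive concept. A *positive existential query* (PEQ) is a sentence built from atoms by $\wedge$, $\vee$ and $\exists$. A *CQ* is a PEQ without $\vee$, and a *UCQ* is a disjunction of CQs. A CQ is *rooted* if every variable is reachable from an individual name by a directed path. All these queries, and Datalog queries too, are preserved under homomorphisms.

A concept or TBox *with abbreviations* is stored as an acyclic graph in which equal subconcepts are shared, and its size is that of the graph. PIQs are always stored this way, so they are a special case of nonrecursive Datalog queries. A TBox with abbreviations can be written as an ordinary TBox of linear size by defining a fresh name for each subconcept. This does not alter its consequences over the original symbols. Targets are always measured without abbreviations.

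**Simulations and Canonical Models.** Let $\Sigma$ be the signature of the target. Unless stated otherwise, concepts and interpretations are over $\Sigma$.

A *simulation* is a relation $S$ between two interpretations such that, for $(d,e)\in S$, every concept name true at $d$ is true at $e$, and every $r$-successor of $d$ is related to an $r$-successor of $e$. We write $d\preceq e$ if some simulation contains $(d,e)$. We call $d,e$ *equivalent*, written $d\simeq e$, if $d\preceq e\preceq d$. The approximation of $\preceq$ up to depth $j$ is $\preceq_j$. We use these standard facts.

- Positive concepts are preserved under $\preceq$, and those of role depth at most $j$ under $\preceq_j$.
- The relation $\preceq$ is computable in polynomial time. Between interpretations with at most $m$ elements it equals $\preceq_{m^2}$.
- In a direct product, $(d,e)$ is a greatest lower bound of $d$ and $e$. It satisfies a concept iff both do, so products of models of a TBox are models.
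- Identifying equivalent elements changes no equivalence class. Neither does keeping, for each element of a finite interpretation and each $r$, just one $r$-successor from each $\preceq$-maximal class of its $r$-successors.

The last operation makes an interpretation *reduced*: distinct $r$-successors of an element are $\preceq$-incomparable.

Let $\mathcal I$ be a finite interpretation that satisfies the RIs of $\mathcal T$. We also read $\mathcal I$ as an ABox. The *canonical model* $\mathcal I_{\mathcal T}$ extends $\mathcal I$ by an element $x_E$ for each $E\in\mathsf{sub}(\mathcal T)$.

- An element $d$ of $\mathcal I$ gets the name $A$ if $(\mathcal T,\mathcal I)\models A(d)$, and an $r$-edge to $x_E$ if $(\mathcal T,\mathcal I)\models\exists r.E(d)$.
- An element $x_F$ gets the name $A$ if $\mathcal T\models F\sqsubseteq A$, and an $r$-edge to $x_E$ if $\mathcal T\models F\sqsubseteq\exists r.E$.

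We write $\mathsf{cl}(d)$ for $d$ regarded as an element of $\mathcal I_{\mathcal T}$. The following is standard (Baader, Brandt and Lutz 2005; Lutz and Wolter 2010).

**Lemma 1.** *The interpretation $\mathcal I_{\mathcal T}$ is computable from $\mathcal T$ and $\mathcal I$ in polynomial time, and:*

1. *It is a model of $\mathcal T$, each $x_E$ satisfies $E$, and $d\preceq\mathsf{cl}(d)$.*
2. *Let $c$ be an element of a model of $\mathcal T$. If $d\preceq c$, then $\mathsf{cl}(d)\preceq c$. If $c$ satisfies $E$, then $x_E\preceq c$.*
3. *For positive $\varphi$, we have $(\mathcal T,\mathcal I)\models\varphi(d)$ iff $\mathsf{cl}(d)$ satisfies $\varphi$.*

In particular, $\mathsf{cl}$ is monotone with respect to $\preceq$, and PIQs can be answered in polynomial time.

**Learning Model.** Fix a query language $\mathcal Q$ that contains the IQs. An *example* is a pair $(\mathcal A,q)$ with $q\in\mathcal Q$, where the individual names of $q$ occur in $\mathcal A$. It may use symbols outside $\Sigma$.

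The learner receives $\Sigma$. A *membership query* asks whether $(\mathcal T,\mathcal A)\models q$. An *equivalence query* submits a TBox $\mathcal H$ over $\Sigma$. The reply is 'yes' if $\mathcal H\equiv\mathcal T$, and otherwise any example on which the two disagree. The learner must output a TBox equivalent to $\mathcal T$.

*Polynomial time learnability* requires that, at every step, the time used is polynomial in $|\mathcal T|$ and the largest counterexample received so far. *Polynomial query learnability* imposes this bound only on the total size of the queries. Two TBoxes are *inseparable on* $\mathcal A$ if, together with $\mathcal A$, they entail the same homomorphism-preserved queries.

## 3 Polynomial Learnability

**Learning ELH ontologies with PIQs.** An example shows what disjunction contributes.

**Example 2.** For $i\le k$, let the target contain $A_i\sqsubseteq C_i$ and $B_i\sqsubseteq C_i$, together with $C_1\sqcap\dots\sqcap C_k\sqsubseteq\mathsf{Goal}$. Here $C_i=\exists u_i.\exists\sigma.M$, where $\exists\sigma$ stands for a sequence of restrictions along an unknown word $\sigma\in\{r,s\}^k$. Further axioms generate all other $\{r,s\}$-paths, but without $M$ at the end. A learner that does not know $\sigma$ faces $2^k$ separate conjunctions that imply $\mathsf{Goal}$.

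Put $\varphi_0=M$ and $\varphi_{j+1}=\exists r.\varphi_j\sqcup\exists s.\varphi_j$. On the ABox $\{A_1(a)\}$, the PIQ $\exists u_1.\exists r.\varphi_{k-1}(a)$ reveals the first letter of $\sigma$. The other letters follow in the same way. ◁

In general, PIQs expose the whole canonical model, however the target tries to mask it. The next lemma says this for arbitrary finite structures.

**Lemma 3.** *Let $g$ be an element of an unknown interpretation with at most $m$ elements. Suppose we are given $\Sigma$, $m$, and an oracle telling whether $g$ satisfies a positive concept. Then we can compute, in time polynomial in $m$ and $|\Sigma|$, a reduced interpretation with at most $m$ elements and an element of it equivalent to $g$.*

Lemma 3 deals with one ABox. Two obstacles remain in passing to all ABoxes. First, consequences are cyclic structures that have no names in $\Sigma$. Second, a minimal tree that entails a given consequence may be exponentially large, because the derivation may pass through such unnamed consequences.

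We overcome both by collecting the anonymous elements met so far in a *library*. Up to equivalence there are at most $|\mathcal T|$ of them over all ABoxes. We then treat "has an $r$-successor simulating this library element" like a concept name. Trees saturated with these labels do shrink to polynomial size, and they can serve as premises in a Horn-style algorithm. The outcome is as follows.

**Lemma 4.** *Suppose the learner knows a number $n\ge|\mathcal T|$. There is a procedure* Absorb *that takes an ABox $\mathcal A$, poses only membership queries with PIQs, and adds inclusions to a hypothesis $\mathcal H$ with abbreviations, which is kept between calls. It has these properties.*

1. *A call takes time polynomial in $n$ and $|\mathcal A|$.*
2. *At all times $\mathcal T\models\mathcal H$, and $|\mathcal H|$ is polynomial in $n$.*
3. *After the call, $\mathcal H$ and $\mathcal T$ are inseparable on $\mathcal A$.*
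4. *Over any sequence of calls, $\mathcal H$ changes $O(n^7)$ times.*

The learner thus needs only the ABox of a counterexample. An uninformative query does it no harm.

**Theorem 5.** *Let $\mathcal Q$ be any language of homomorphism-preserved queries that contains the PIQs. General ELH TBoxes are polynomial time learnable with $\mathcal Q$, using hypotheses with abbreviations. Every submitted hypothesis is entailed by the target.*

*Proof.* Suppose first that $n\ge|\mathcal T|$ is known. Submit $\mathcal H$, call Absorb on the ABox of the counterexample, and repeat. By Point 3, each counterexample changes $\mathcal H$. By Point 4, the reply is 'yes' after $O(n^7)$ rounds.

To dispense with $n$, run this algorithm from scratch for $n=1,2,4,\dots$. Abandon a run if it gets stuck or exceeds the bound on the number of rounds or on the time per call. Before each equivalence query, check $\mathcal T\models\mathcal H$ by one membership query per inclusion, writing the left-hand side as an ABox, and abandon the run if the check fails. We produce output only after a 'yes', and the first run with $n\ge|\mathcal T|$ is not abandoned. ∎

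**Learning ELH terminologies with PEQs.** For terminologies we can work in the unmodified framework of Ozaki, Persia and Mazzullo. Their algorithm for a fixed ABox yields a complete library, and PEQs can simulate the inseparability queries that it poses.

**Theorem 6.** *ELH terminologies are polynomial time learnable with PEQs. All hypotheses are terminologies, and neither queries nor hypotheses use abbreviations.*

**Learning ELH ontologies with CQs.** Abbreviations alone do not help, and neither does disjunction at the top level of a query.

**Theorem 7.** *Let $\mathcal Q$ contain the IQs and consist of UCQs and IQs with abbreviations. EL terminologies are not polynomial query learnable with $\mathcal Q$, even if hypotheses may be general ELH TBoxes with abbreviations. In particular, ELH terminologies are not polynomial query learnable with rooted CQs.*

## 4 Data Updates

Ozaki, Persia and Mazzullo handle updates in which every individual is bisimilar to an old one, or in which assertions are generalised in a restricted way. With PIQs, no relation between successive ABoxes is needed.

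**Theorem 8.** *Let $n\ge|\mathcal T|$ be given, and let arbitrary ABoxes arrive one at a time. Using only membership queries with PIQs, and polynomial time per ABox, a learner can maintain a hypothesis that is inseparable from $\mathcal T$ on every ABox seen so far. The hypothesis changes $O(n^7)$ times in total.*

*Proof.* Call Absorb on each ABox. The hypothesis only grows and remains entailed by $\mathcal T$, so inseparability on earlier ABoxes is retained. ∎

## 5 Learning from Data

The usual passage from exact to PAC learning (Angluin 1988) gives a strong guarantee here. The sample needs no labels, and on most ABoxes the result answers *all* homomorphism-preserved queries correctly.

**Theorem 9.** *Suppose the learner has $n\ge|\mathcal T|$, membership queries with PIQs, and independent ABoxes from an unknown distribution. It can compute a hypothesis that, with probability at least $1-\delta$, is inseparable from $\mathcal T$ on a set of ABoxes of measure at least $1-\epsilon$. The time is polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$ and the largest ABox drawn.*

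*Proof.* Let $N=O(n^7)$ bound the number of hypotheses. Call Absorb on random ABoxes until $\mathcal H$ survives $\lceil\epsilon^{-1}\ln(N/\delta)\rceil$ consecutive calls unchanged. A hypothesis violating the requirement is changed by each call with probability greater than $\epsilon$. It therefore survives with probability at most $\delta/N$, and a union bound finishes the proof. ∎

## 6 Conclusion

The failure of polynomial learnability for EL depends on the query language. It extends to rooted CQs and UCQs, and it disappears, for all of ELH, when instance queries may use disjunction and hypotheses may use abbreviations. We have not optimised the polynomials. We leave open whether general TBoxes can be learned without abbreviations in the hypotheses, and whether PEQs suffice for them.

## Appendix: Proofs for Section "Polynomial Learnability"

### A.1 Learning ELH ontologies with PIQs

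For an element $t$ of a finite interpretation, let $\chi_0(t)$ be the conjunction of the concept names true at $t$. Let $\nu_0(t)$ be the disjunction of the other concept names in $\Sigma$. With $r$ ranging over the roles in $\Sigma$ and $t'$ over the $r$-successors of $t$, put

$$\chi_{j+1}(t)=\chi_0(t)\sqcap\mathop{\sqcap}_{r,t'}\exists r.\chi_j(t'),\qquad \nu_{j+1}(t)=\nu_0(t)\sqcup\bigsqcup_r\exists r.\mathop{\sqcap}_{t'}\nu_j(t').$$

By induction, $u$ satisfies $\chi_j(t)$ iff $t\preceq_j u$, and $u$ satisfies $\nu_j(t)$ iff $u\not\preceq_j t$. With abbreviations, both concepts have size polynomial in $j$, $|\Sigma|$ and the size of the interpretation.

*Proof of Lemma 3.* Let $\mathcal G$ be the unknown interpretation. We keep a set $\Phi$ of positive concepts that is closed under subconcepts. Initially it consists of the concept names in $\Sigma$. The *type* of an element of $\mathcal G$ is the set of members of $\Phi$ that it satisfies. Inclusion of types is a preorder $\le_\Phi$ on $\mathcal G$.

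A positive concept $\kappa[\cdot]$ with one hole *addresses* a set $R$ of elements if, for every positive $\varphi$, the element $g$ satisfies $\kappa[\varphi]$ iff some element of $R$ satisfies $\varphi$. The bare hole addresses $\{g\}$. If $\kappa$ addresses $R$, then $\kappa[\exists r.(\psi\sqcap\cdot)]$ addresses the $r$-successors of $R$ that satisfy $\psi$.

*Listing maximal types.* We can list the maximal types occurring in an addressed set $R$. Having found $t_1,\dots,t_l$, ask whether an element of $R$ satisfies

$$\theta=\mathop{\sqcap}_{i\le l}\ \bigsqcup_{\varphi\in\Phi\setminus t_i}\varphi .$$

If none does, every type in $R$ is contained in some $t_i$, and we stop. Otherwise, greedily find a maximal $t\subseteq\Phi$ such that an element of $R$ satisfies $\theta$ and all of $t$. Since $\theta$ is preserved when types grow, $t$ is a new maximal type of $R$. At most $m$ types are found.

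*Building a conjecture.* We build an interpretation $\mathcal M$ whose elements are types. Each element $t$ comes with a nonempty addressed set $R_t$ of elements of type $t$, and satisfies exactly the concept names in $t$. Begin with the type $t_0$ of $g$ and $R_{t_0}=\{g\}$.

For each $t$ and $r$, list the maximal types $t'$ among the $r$-successors of $R_t$, and add an $r$-edge from $t$ to each of them. If $t'$ is new, let $R_{t'}$ consist of the $r$-successors of $R_t$ that satisfy all of $t'$. By maximality, their type is exactly $t'$. At most $m$ types occur, so this takes time polynomial in $m$, $|\Sigma|$ and the size of $\Phi$.

*Claim.* Let $\Psi\supseteq\Phi$ be closed under subconcepts, with ${\le_\Psi}={\le_\Phi}$. For $\varphi\in\Psi$ and $u\in R_t$, the element $t$ satisfies $\varphi$ in $\mathcal M$ iff $u$ satisfies $\varphi$ in $\mathcal G$.

We use induction on $\varphi$. Only the case $\varphi=\exists r.\psi$ needs an argument.

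- Suppose an $r$-successor $v$ of $u$ satisfies $\psi$. Its type is contained in some $r$-successor $t'$ of $t$. For $v'\in R_{t'}$ we have $v\le_\Phi v'$, hence $v\le_\Psi v'$. So $v'$ satisfies $\psi$, and by induction so does $t'$.
- Suppose an $r$-successor $t'$ of $t$ satisfies $\psi$. By induction, and since the preorders agree, every element of type $t'$ satisfies $\psi$. One of them is an $r$-successor of some $u'\in R_t$. So $u'$ satisfies $\varphi$, and so does $u$, which has the same type.

This proves the claim. Taking $\Psi=\Phi$ shows that $\mathcal M$ is reduced, because distinct $r$-successors are incomparable types.

*Testing the conjecture.* Ask whether $g$ satisfies $\chi_{m^2}(t_0)$ and does not satisfy $\nu_{m^2}(t_0)$. If so, $t_0\simeq g$ and we are done. Otherwise, let $\Psi$ extend $\Phi$ by these two concepts and their subconcepts. As $t_0$ itself passes the test, the claim implies that $\le_\Psi$ is strictly smaller than $\le_\Phi$. Start again with $\Psi$.

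This happens at most $m^2$ times. The added concepts depend only on $\mathcal M$, so each round increases the size of $\Phi$ by a fixed polynomial in $m$ and $|\Sigma|$. ∎

For the rest of this subsection, $n\ge|\mathcal T|$. The learner first finds all entailed RIs, using the examples $(\{r(a,b)\},s(a,b))$. The interpretations to which we apply $\mathsf{cl}$ always satisfy these RIs.

**Libraries.** A *library* is a possibly empty interpretation $\mathcal L$ that satisfies the RIs and whose elements are pairwise inequivalent, each being equivalent to some $x_E$. It has at most $n$ elements and is a model of $\mathcal T$.

A *feature* is a concept name in $\Sigma$ or a pair $(r,e)$ with $e$ in $\mathcal L$. An element *has* a concept name if it satisfies it, and has $(r,e)$ if $e\preceq d'$ for one of its $r$-successors $d'$. Features are preserved under $\preceq$.

The library *covers* $\mathcal I$ if, for every $d$ in $\mathcal I$ and every $r$-successor $u$ of $\mathsf{cl}(d)$, one of the following holds:

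- $u\preceq\mathsf{cl}(d')$ for an $r$-successor $d'$ of $d$ in $\mathcal I$;
- $u\preceq e$ for a feature $(r,e)$ of $\mathsf{cl}(d)$.

**Lemma 10.** *There is a polynomial time procedure* Close *that, given a finite $\mathcal I$, either strictly enlarges the library, or establishes that the library covers $\mathcal I$ and returns the features of every $\mathsf{cl}(d)$.*

*Proof.* By Lemmas 1 and 3, membership queries yield, for each $d$, an element $t_d\simeq\mathsf{cl}(d)$ of a reduced interpretation.

Observe that if $t$ lies in a reduced interpretation and $t\simeq u$, then each $r$-successor $t'$ of $t$ is equivalent to an $r$-successor of $u$. Indeed, $t'\preceq u'\preceq t''$ for suitable $r$-successors $u'$ of $u$ and $t''$ of $t$, and reducedness gives $t'=t''$.

Consider every $r$-successor $t$ of some $t_d$ such that $t\not\preceq t_{d'}$ for all $r$-successors $d'$ of $d$ in $\mathcal I$. By the observation, $t$ is equivalent to some $x_E$, and then so is every element reachable from $t$. Add these reachable parts to $\mathcal L$, identify equivalent elements, and close under the RIs. The last step changes no equivalence class, since a simulation into a model of the RIs remains a simulation.

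The result is a library. It covers $\mathcal I$, because every $r$-successor of $\mathsf{cl}(d)$ is simulated by one of $t_d$. If it has no new equivalence class, the old library covers $\mathcal I$ as well. In that case we keep the old library and read the features off the $t_d$. ∎

**Lemma 11.** *Let $\mathcal L$ cover $\mathcal I$. Let $S$ be a simulation from $\mathcal I$ to some interpretation such that, for all $(d,c)\in S$, the element $c$ has every feature of $\mathsf{cl}(d)$. Then $\mathsf{cl}(d)\preceq c$ for all $(d,c)\in S$.*

*Proof.* Relate $u$ in $\mathcal I_{\mathcal T}$ to $c$ if $u\preceq c$, or if $u\preceq\mathsf{cl}(d)$ for some $(d,c)\in S$. We check the simulation conditions for pairs of the second kind. Concept names are preserved because they are features.

Let $u'$ be an $r$-successor of $u$. It is simulated by an $r$-successor of $\mathsf{cl}(d)$, so one of the two covering cases applies to it. If $u'\preceq\mathsf{cl}(d')$ for an $r$-successor $d'$ of $d$, then $S$ supplies a matching successor of $c$. If $u'\preceq e$ for a feature $(r,e)$ of $\mathsf{cl}(d)$, then $c$ has this feature, so an $r$-successor of $c$ simulates $u'$. ∎

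Features can be expressed by concepts. For $e$ in $\mathcal L$, put $G_e=\chi_n(e)$. Let $\mathcal H_{\mathcal L}$ consist of the entailed RIs and the CIs $G_e\sqsubseteq\exists r.G_{e'}$ for all $r$-edges $(e,e')$ of $\mathcal L$.

**Lemma 12.** *We have $\mathcal T\models\mathcal H_{\mathcal L}$. In every model of $\mathcal H_{\mathcal L}$, an element $c$ satisfies $G_e$ iff $e\preceq c$.*

*Proof.* Let $c$ satisfy $G_e$ in a model of $\mathcal T$, and let $e\simeq x_E$. Since $e\preceq_n c$ and $E$ has depth at most $n$, the element $c$ satisfies $E$. By Lemma 1, $e\preceq c$. So $c$ satisfies $\exists r.G_{e'}$ for each $r$-successor $e'$ of $e$. This proves the first statement.

In a model of $\mathcal H_{\mathcal L}$, the pairs $(e,c)$ with $c$ satisfying $G_e$ form a simulation. The converse holds because $e$ satisfies $G_e$. ∎

For a feature $f$, let $C_f=A$ if $f=A$, and $C_f=\exists r.G_e$ if $f=(r,e)$. In models of $\mathcal H_{\mathcal L}$, having $f$ is the same as satisfying $C_f$.

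**Patterns and Premises.** A *pattern* is a finite directed graph whose edges are labelled with roles and whose nodes are labelled with sets of features. Parallel edges are allowed. We read a pattern as an interpretation by adding a copy of $\mathcal L$, giving each node the concept names in its label and an $r$-edge to $e$ for each $(r,e)$ in its label, and closing under the RIs. The word *node* never refers to the added copy of $\mathcal L$.

Rooted structures are identified with their roots when we speak of $\preceq$, $\mathsf{cl}$ and features. A tree pattern $X$ gives a concept $C_X$, obtained by writing $C_f$ for each feature $f$. By Lemma 12, an element $c$ of a model of $\mathcal H_{\mathcal L}$ satisfies $C_X$ iff $X\preceq c$.

A *premise* is a finite rooted interpretation that satisfies the RIs, whose root has no incoming edge, and in which no element other than the root violates a CI of $\mathcal T$. Its non-root elements thus form a model of $\mathcal T$.

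For premises $X,Y$, let $X\times Y$ be their product, restricted to the pair of roots and the pairs of non-roots. It is a premise and a greatest lower bound of $X$ and $Y$.

Let $\mathsf{tp}(X)$ be the set of those top-level conjuncts of left-hand sides in $\mathcal T$ that the root of $X$ satisfies. Their conjunction is a tree with at most $n$ nodes. We use $\mathsf{tp}$ only in the analysis.

**Lemma 13.** *Let $X$ be a premise.*

1. *Suppose $\mathcal L$ covers $X$, and $Y$ is a premise with $X\preceq Y$. Then $\mathsf{cl}(X)\preceq Y$ iff $Y$ has every feature of $\mathsf{cl}(X)$.*
2. *Let $f$ be a feature of $\mathsf{cl}(X)$ that $X$ lacks. In any model of $\mathcal T$, every element that satisfies all of $\mathsf{tp}(X)$ has $f$.*

*Proof.* (1) One direction is clear. For the other, let $S$ consist of the pair of roots and all pairs $(d,c)$ of non-roots with $d\preceq c$. This is a simulation. For the non-root pairs, $c$ lies in a model of $\mathcal T$, so $\mathsf{cl}(d)\preceq c$. Hence Lemma 11 applies.

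(2) Let $c$ be such an element. Take the disjoint union of $X$ and the model, and give the root of $X$ also the concept names and successors of $c$. No other element is affected.

Suppose the root now satisfies the left-hand side of a CI of $\mathcal T$. Each top-level conjunct holds in the original $X$ or at $c$. In the first case it belongs to $\mathsf{tp}(X)$, so it holds at $c$ in both cases. Thus $c$ satisfies the right-hand side, and so does the root.

We have built a model of $\mathcal T$ whose root simulates $X$. By Lemma 1, this root has $f$. Since $X$ lacks $f$, the element $c$ has it. ∎

A tree pattern $X$ is *tight* if it is a premise with at most $n$ nodes, every node is labelled with all the features it has, and deleting any non-root node makes $\mathsf{tp}(X)$ smaller.

**Lemma 14.** *Let $Z$ be a premise and $f$ a feature of $\mathsf{cl}(Z)$ that $Z$ lacks. A polynomial time procedure* Shrink$(Z,f)$ *either enlarges the library, or returns a tight $X\preceq Z$ such that $\mathcal L$ covers $X$, the features of $X$ and $Z$ coincide, and $\mathsf{cl}(X)$ has $f$.*

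*Proof.* We call Close on every pattern that arises, and stop if the library grows. So assume that all these patterns are covered.

Start with the pattern $P$ obtained from $Z$ by labelling each element with its features. We maintain two properties.

- $\mathsf{cl}(P)$ has $f$.
- There is an edge-preserving map $h$ from the nodes of $P$ to $Z$ that sends exactly the root to the root, such that the label of each node $v$ is the set of features of $h(v)$.

The second property gives $v\preceq h(v)$, so $v$ has precisely the features in its label. In particular, $P\preceq Z$, the two have the same features, and $P$ lacks $f$.

Moreover, $P$ is a premise. For a non-root node $v$, the element $h(v)$ lies in a model of $\mathcal T$. So $\mathsf{cl}(v)\preceq h(v)$, and $v$ has every feature of $\mathsf{cl}(v)$. The same is true of library elements. Lemma 11, applied to the identity on the non-root elements, shows that each of them is equivalent to its closure and hence satisfies all CIs.

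*Minimisation.* Delete non-root nodes one at a time as long as $\mathsf{cl}(P)$ retains $f$. Afterwards, every further deletion makes $\mathsf{tp}(P)$ smaller, since otherwise Lemma 13(2) would show that it retains $f$. So a match of the conjunction of $\mathsf{tp}(P)$ at the root uses every node. Hence $P$ has at most $n$ nodes, all reachable from the root.

*Unfolding.* Suppose each node at distance at most $j$ from the root is reached by exactly one path. This holds for $j=0$. Redirect each edge leaving a node at distance $j$ to its own fresh copy of the edge's target, with the same label and outgoing edges. The equivalence class of the root is unchanged, and $h$ extends to the copies. The assumption now holds for $j+1$, and deleting nodes preserves it.

We minimise once, and then unfold and minimise for $j=0,\dots,n-1$. All distances in the result are below $n$, so it is a tree. It has all the required properties. ∎

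**Lemma 15.** *Over a fixed library, every strictly $\preceq$-decreasing sequence of tight patterns has length $O(n^5)$.*

*Proof.* The set $\mathsf{tp}$ can only shrink along the sequence, so it changes at most $n$ times. Consider consecutive members $X'\preceq X$ with $\mathsf{tp}(X')=\mathsf{tp}(X)$. Going down the tree $X'$, choose a map $h$ from its nodes to elements of $X$ that preserves the root and the edges and satisfies $v\preceq h(v)$. If $h(v)$ is a node, its label contains that of $v$, because $X$ is tight.

Suppose $h$ misses a node $w$ of $X$. Take the pairs $(v,h(v))$ together with all pairs $(u,e)$ such that $e$ is in $\mathcal L$ and $u\preceq e$. They form a simulation from $X'$ to $X-w$; the edges arising from labels are matched thanks to the inclusion of labels. So $\mathsf{tp}(X')\subseteq\mathsf{tp}(X-w)\subsetneq\mathsf{tp}(X)$, a contradiction.

Thus $X'$ has at least as many nodes as $X$. If the numbers are equal, then $h$, extended by the identity on $\mathcal L$, is a bijective homomorphism. It is not an isomorphism, since $X\not\preceq X'$. So $X'$ has fewer facts about its nodes than $X$, counting concept names and outgoing edges. There are $O(n^3)$ such facts.

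While $\mathsf{tp}$ is constant, the number of nodes therefore increases at most $n$ times, with $O(n^3)$ steps between increases. ∎

**The procedure Absorb.** Between calls we keep the library $\mathcal L$, a list $X_1,\dots,X_m$ of tight patterns, and the hypothesis $\mathcal H$. Initially the library and the list are empty, and $\mathcal H$ consists of the entailed RIs.

> **Absorb($\mathcal A$)**
>
> 1. Let $J$ be the pattern on the individuals of $\mathcal A$ given by its assertions over $\Sigma$. While $X_i\preceq a$ for some $i$ and some node $a$ whose label lacks a feature of $\mathsf{cl}(X_i)$, add that feature.
> 2. Form the pattern $J'$ with nodes $(a,j)$ for $0\le j\le n$. The node $(a,j)$ has the label of $a$. Each $r$-edge from $a$ to $b$ gives $r$-edges from $(a,j+1)$ to $(b,j)$. Call Close on $J'$. A node $v$ is *deficient* if it lacks a feature of $\mathsf{cl}(v)$. If no node is deficient, **return**.
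> 3. Choose a deficient $(a,j)$ with $j$ least. Let $Y$ be the restriction of $J'$ to $(a,j)$, the layers below $j$, and $\mathcal L$, with root $(a,j)$. Call Close on every $X_i\times Y$. Let $i$ be least such that $Y$ lacks a feature of $\mathsf{cl}(X_i\times Y)$, and put $Z=X_i\times Y$. If there is no such $i$, put $i=m+1$ and $Z=Y$.
> 4. Choose a feature $f$ of $\mathsf{cl}(Z)$ that $Y$ lacks, and set $X_i:=\text{Shrink}(Z,f)$. Call Close on $X_l\times X_i$ for all $l<i$. Add $C_{X_i}\sqsubseteq C_{f'}$ to $\mathcal H$ for every feature $f'$ of $\mathsf{cl}(X_i)$. Go to Step 1.
>
> Whenever a call of Close enlarges the library, add the new $\mathcal H_{\mathcal L}$ to $\mathcal H$, empty the list, and go to Step 1.

**Lemma 16.** *While the library stays the same, Step 4 is completed $O(n^6)$ times, counted over all calls.*

*Proof.* In Step 3, no node below layer $j$ is deficient. By Lemma 11, applied to the identity on these nodes and $\mathcal L$, each of them is equivalent to its closure. Hence $Y$ is a premise, and so is $Z$. The feature $f$ exists, and $Z$ lacks it since $Z\preceq Y$. So Lemma 14 applies. Furthermore,

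$$X_l\preceq Y\ \text{ implies }\ \mathsf{cl}(X_l)\preceq Y. \tag{$*$}$$

Indeed, $X_l\preceq Y$ gives $X_l\preceq a$ in $J$. By Step 1, $Y$ then has every feature of $\mathsf{cl}(X_l)$, and Lemma 13(1) applies.

We show that the list satisfies two invariants:

- (I1) $\mathsf{cl}(X_i)\not\preceq X_i$ for all $i$;
- (I2) $\mathsf{cl}(X_l\times X_i)\preceq X_i$ for all $l<i$.

Let Step 4 put $X$ at position $i$, and write $X_i$ for the old entry if there is one. The pattern $X$ lacks $f$ while $\mathsf{cl}(X)$ has it, which gives (I1).

For (I2), let $l<i$. The choice of $i$ and Lemma 13(1) give

$$\mathsf{cl}(X_l\times X)\preceq\mathsf{cl}(X_l\times Y)\preceq Y.$$

If there is an old entry, then also $\mathsf{cl}(X_l\times X)\preceq\mathsf{cl}(X_l\times X_i)\preceq X_i$ by (I2). In either case $\mathsf{cl}(X_l\times X)\preceq Z$. Since $X$ has the same features as $Z$, it has every feature of $\mathsf{cl}(X_l\times X)$. Step 4 has checked that $X_l\times X$ is covered, so Lemma 13(1) yields $\mathsf{cl}(X_l\times X)\preceq X$. For a later position $l>i$, we have $\mathsf{cl}(X\times X_l)\preceq\mathsf{cl}(X_i\times X_l)\preceq X_l$. This proves (I2).

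By (I1) and Lemma 1, no $X_i$ is a model of $\mathcal T$, so its root violates some CI. Suppose that the roots of $X_l$ and $X_i$, with $l<i$, violate the same CI $C\sqsubseteq D$. Then $X_l\times X_i$ satisfies $C$, so its closure satisfies $D$. By (I2), $X_i$ satisfies $D$, a contradiction. Hence the list has at most $n$ entries.

Finally, every replacement is strict. We have $X\preceq Z\preceq X_i$. If also $X_i\preceq X$, then $X_i\preceq Y$. By $(*)$ we would get $\mathsf{cl}(Z)\preceq\mathsf{cl}(X_i)\preceq Y$, contrary to the choice of $f$. By Lemma 15, each position is replaced $O(n^5)$ times. ∎

*Proof of Lemma 4.* The library grows at most $n$ times. By Lemma 16, the procedure goes back to Step 1 only $O(n^7)$ times over all calls. This gives Point 4. The library and the list have size polynomial in $n$, so one pass takes time polynomial in $n$ and $|\mathcal A|$, and what it adds to $\mathcal H$ has size polynomial in $n$. This gives Point 1 and the size bound in Point 2.

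Each $\mathcal H_{\mathcal L}$ is entailed by $\mathcal T$, by Lemma 12. If $c$ satisfies $C_{X_i}$ in a model of $\mathcal T$, then $X_i\preceq c$ and hence $\mathsf{cl}(X_i)\preceq c$. So the CIs from Step 4 are entailed too, which completes Point 2.

For Point 3, consider the moment of return. By Lemma 11, every node of $J'$ is equivalent to its closure and so satisfies all CIs. Since $(a,n)\preceq a\preceq_n(a,n)$, the nodes $a$ of $J$ and $(a,n)$ of $J'$ satisfy the same concepts of depth at most $n$. Thus $J$ is a model of $\mathcal T$.

Let $\mathcal K$ be any model of $(\mathcal H,\mathcal A)$. We claim that, throughout Step 1, each $a^{\mathcal K}$ has all features in the label of $a$, and consequently $a\preceq a^{\mathcal K}$. This is true at the start. If a feature is added because $X_i\preceq a$, then $X_i\preceq a^{\mathcal K}$. So $a^{\mathcal K}$ satisfies $C_{X_i}$, and it has the feature by the CIs of Step 4 and Lemma 12.

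Now unravel the library part of $J$ into separate trees below the individuals, with one role per edge. Close under the RIs and restore the assertions of $\mathcal A$ outside $\Sigma$. Every element of the resulting interpretation $J^u$ is equivalent to the element it copies, so $J^u$ is a model of $(\mathcal T,\mathcal A)$. The simulations $a\preceq a^{\mathcal K}$ yield a homomorphism from $J^u$ to $\mathcal K$ that sends each $a$ to $a^{\mathcal K}$.

A homomorphism-preserved query entailed by $(\mathcal T,\mathcal A)$ therefore holds in $J^u$, and hence in $\mathcal K$. The converse entailment follows from $\mathcal T\models\mathcal H$. ∎

### A.2 Learning ELH terminologies with PEQs

We use the following result of Ozaki, Persia and Mazzullo (2020). Let $\mathcal T$ be an ELH terminology and $\mathcal A_*$ an ABox. One can learn a terminology that entails the same IQs as $\mathcal T$ on $\mathcal A_*$, using IQ membership queries and counterexamples of the form $(\mathcal A_*,q)$ with $q$ an IQ. The time is polynomial in $|\mathcal T|$, $|\mathcal A_*|$ and the largest counterexample, and every hypothesis is entailed by $\mathcal T$.

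*Proof of Theorem 6.* As in Theorem 5, we may assume that $n\ge|\mathcal T|$ is known.

*Finding small counterexamples.* Given a TBox $\mathcal H_0$ and a name $B$, we want a concept $C$ with at most $n$ nodes such that $\mathcal T\models B\sqsubseteq C$ and $\mathcal H_0\not\models B\sqsubseteq C$.

Encode $C$ by bits $z_{ijr}$, saying that node $j$ is an $r$-child of node $i$, and $z_{iA}$, saying that node $i$ carries $A$. Node 1 is the root. Subsumption is decidable in polynomial time. By the Cook–Levin construction, we can thus compute a CNF $\psi$, with auxiliary bits, whose satisfying assignments describe exactly the concepts $C$ of this form with $\mathcal H_0\not\models B\sqsubseteq C$.

Take fresh names $\mathsf{Zero}$ and $\mathsf{One}$. Obtain $\psi'$ from $\psi$ by replacing the literals $z$ and $\neg z$ with $\mathsf{One}(z)$ and $\mathsf{Zero}(z)$. On the ABox $\{B(a),\mathsf{Zero}(b_0),\mathsf{One}(b_1)\}$, ask the existential closure of

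$$\psi'\wedge\bigwedge_z\big(\mathsf{Zero}(z)\vee\mathsf{One}(z)\big)\wedge\bigwedge_{i,j,r}\big(\mathsf{Zero}(z_{ijr})\vee r(w_i,w_j)\big)\wedge\bigwedge_{i,A}\big(\mathsf{Zero}(z_{iA})\vee A(w_i)\big),$$

where $w_1=a$ and the other $w_i$ are variables.

If the desired $C$ exists, this PEQ holds in every model. Conversely, a match in the canonical model describes such a $C$, by Lemma 1(3). Fixing the bits one at a time finds $C$.

*Obtaining a base TBox.* Run the cited algorithm on $\mathcal A_*=\{B(a_B)\mid B\text{ a concept name in }\Sigma\}$. Supply its counterexamples by the search above, and stop when the search finds none. These counterexamples have size polynomial in $n$, so the run takes polynomial time. Add the entailed RIs. We obtain a terminology $\mathcal H_0$ with $\mathcal T\models\mathcal H_0$ that entails every consequence $B\sqsubseteq C$ of $\mathcal T$ in which $C$ has at most $n$ nodes.

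Write $y_F$ for the element representing $F$ in the canonical model of $\mathcal H_0$, where $F$ ranges over $\mathsf{sub}(\mathcal H_0)$ and the concept names in $\Sigma$.

*Claim.* $y_B\simeq x_B$ for every concept name $B$.

We have $y_B\preceq x_B$ because $\mathcal T\models\mathcal H_0$. For the converse, define $E^+$ for $E\in\mathsf{sub}(\mathcal T)$ as the conjunction of the concept names at $x_E$ and of the concepts $\exists r.F^+$ for the top-level conjuncts $\exists r.F$ of $E$. It has at most $n$ nodes, and $\mathcal T\models E\sqsubseteq E^+$. So $\mathcal H_0$ entails $B\sqsubseteq B^+$, and it entails $B\sqsubseteq C^+$ whenever $B\sqsubseteq C\in\mathcal T$.

Let $\mathcal U$ have the elements $x_E$ with their concept names. Give it an $r$-edge from $x_E$ to $x_F$ if $\exists r.F$ is a top-level conjunct of $E$, or of some $C$ with $B\sqsubseteq C\in\mathcal T$ and $B$ true at $x_E$. Close it under the RIs.

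By induction, $x_E$ satisfies $E$ in $\mathcal U$, and hence the CIs $B\sqsubseteq C$ hold. The CIs $C\sqsubseteq B$ hold because $\mathcal U$ arises from a model of $\mathcal T$ by deleting edges. So $\mathcal U$ is a model of $\mathcal T$, and $x_B$ is simulated by its copy in $\mathcal U$. The pairs $(x_E,c)$ with $c$ satisfying $E^+$ form a simulation from $\mathcal U$ to any model of $\mathcal H_0$. Since $y_B$ satisfies $B^+$, the claim follows.

*A complete library.* Make the interpretation on the $y_F$ reduced, keep the part reachable from the $y_B$, identify equivalent elements, and close under the RIs. By the claim and the observation in the proof of Lemma 10, this is a library $\mathcal L$. For each of its elements $e$, choose $F$ with $e\simeq y_F$ and put $G_e=F$. By Lemma 1 for $\mathcal H_0$, Lemma 12 holds with these concepts and with $\mathcal H_0$ in place of $\mathcal H_{\mathcal L}$.

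Given $\mathcal I$, find all entailed assertions $B(d)$ by atomic membership queries. Turn $\mathcal I$ into a pattern $\mathcal I'$ by labelling each $d$ with the features of $y_B$ for all these $B$. In $\mathcal I'$ we have $d\preceq\mathsf{cl}(d)$, and the two have the same concept names, so the CIs $C\sqsubseteq B$ hold. The CIs $B\sqsubseteq C$ hold because $x_B\preceq d$ whenever $d$ has $B$.

Thus $\mathcal I'$ is a model of $\mathcal T$, and its node $d$ is equivalent to $\mathsf{cl}(d)$. It follows that $\mathcal L$ covers every $\mathcal I$ and that Close can be implemented with atomic queries.

*The hypotheses.* Run the algorithm of Theorem 5 with this library, starting from $\mathcal H_0$. In Step 4, add $C_{X_i}\sqsubseteq C_{f'}$ only when $f'$ is a concept name.

The omitted CIs follow from the others. To see this, apply the preceding construction to the premise $X_i$. Its non-root elements keep their equivalence classes. So each feature of $\mathsf{cl}(X_i)$ is a feature of $X_i$, or of $y_B$ for a concept name $B$ of $\mathsf{cl}(X_i)$. In a model of the hypothesis, an element satisfying $C_{X_i}$ simulates $X_i$ and all these $y_B$, and hence has that feature.

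All hypotheses are terminologies, and they have polynomial size without abbreviations. ∎

### A.3 Learning ELH ontologies with CQs

Fix $k\ge1$. Let $\mathcal T_0$ consist of the following CIs, for $1\le i\le k$, $0\le j<k$ and $t\in\{r,s,u_1,\dots,u_k\}$:

$$A_i\sqsubseteq N,\qquad B_i\sqsubseteq N,\qquad N\sqsubseteq\exists v.V_0\sqcap\exists u_1.D_0\sqcap\dots\sqcap\exists u_k.D_0,$$

$$D_j\sqsubseteq\exists r.D_{j+1}\sqcap\exists s.D_{j+1},\qquad V_j\sqsubseteq\exists r.V_{j+1}\sqcap\exists s.V_{j+1},$$

$$V_k\sqsubseteq P_i\sqcap Q_i,\qquad P_i\sqcap Q_i\sqsubseteq\mathsf{Goal},\qquad\exists t.\mathsf{Goal}\sqsubseteq\mathsf{Goal}.$$

Note that $\mathsf{Goal}$ does not propagate along $v$.

Let $\sigma\in\{r,s\}^k$, and let $W$ be a conjunction containing exactly one of $P_i,Q_i$ for each $i$. Put $C_i=\exists u_i.\exists\sigma.W$ and

$$\mathcal T_{\sigma,W}=\mathcal T_0\cup\{A_i\sqsubseteq C_i,\ B_i\sqsubseteq C_i\mid i\le k\}\cup\{C_1\sqcap\dots\sqcap C_k\sqsubseteq\mathsf{Goal}\}.$$

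These targets are EL terminologies of size $O(k^2)$ with a common signature.

A *selection* is a set containing exactly one of $A_i,B_i$ for each $i$. Let $\mathcal T_\infty$ extend $\mathcal T_0$ by the $2^k$ CIs stating that the conjunction of a selection implies $\mathsf{Goal}$. Every target entails $\mathcal T_\infty$.

The *chase* of an ABox under $\mathcal T_\infty$ adds all derivable concept names and creates fresh successors for every applicable existential restriction. It consists of the ABox with finite trees attached, and it satisfies exactly the UCQs entailed by the ABox and $\mathcal T_\infty$.

**Lemma 17.** *For each example $(\mathcal A,q)$ with $q$ as in Theorem 7, one can exclude at most $|q|$ words $\sigma$ and at most $|\mathcal A|$ conjunctions $W$ so that all remaining $\mathcal T_{\sigma,W}$ classify the example as $\mathcal T_\infty$ does.*

*Proof.* Let $\mathcal I$ be the chase of $\mathcal A$. Exclude $W$ if some individual carries, among the names $P_i,Q_i$, exactly those of $W$.

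View $q$ as a UCQ, expanding any abbreviations. A *component* is a connected component of the terms of one of its CQs under the $r$- and $s$-atoms, taken together with those atoms. Up to isomorphism there are at most $|q|$ components. For an expanded IQ this holds because a component is determined by the subconcept at its top.

Exclude $\sigma$ if some component maps homomorphically *onto* the path labelled $\sigma$. Each component excludes at most one word: connectedness determines the positions of its terms up to a shift, and surjectivity fixes the shift.

Let $\sigma,W$ remain. For each $i$ and each individual $a$ carrying $A_i$ or $B_i$, add to $\mathcal I$ a fresh path $p_0,\dots,p_k$ labelled $\sigma$, with the names of $W$ at $p_k$ and a $u_i$-edge from $a$ to $p_0$. Call the result $\mathcal I'$.

*$\mathcal I'$ is a model of $\mathcal T_{\sigma,W}$.* The fresh elements satisfy neither $\mathsf{Goal}$ nor any left-hand side, so only the last CI needs checking. An element satisfying all $C_i$ is an individual $a$, since only individuals have $u_i$-successors. If $a$ carries a selection, it has $\mathsf{Goal}$.

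Otherwise $a$ has neither $A_i$ nor $B_i$ for some $i$, and the path witnessing $C_i$ lies in $\mathcal I$. Its last element satisfies $W$. This element is an individual or an anonymous element with $V_k$. Since $W$ is not excluded, it has both $P_j$ and $Q_j$ for some $j$. So it has $\mathsf{Goal}$, which propagates back to $a$.

*If $\mathcal I'$ satisfies $q$, so does $\mathcal I$.* Take a match in $\mathcal I'$. A component that meets a fresh path below some $a$ is mapped entirely into it, and its image is an interval. The only further atoms on its variables are concept atoms at $p_k$ and $u_i$-atoms entering $p_0$ from terms mapped to $a$. As $\sigma$ is not excluded, the image misses $p_k$ or $p_0$.

- If it misses $p_k$, move the component to the $\sigma$-branch of the $D$-tree attached to $a$ by $u_i$.
- Otherwise it misses $p_0$. Move it to the $\sigma$-branch of the $V$-tree attached to $a$ by $v$.

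All atoms remain satisfied, so we obtain a match in $\mathcal I$.

Hence $(\mathcal T_{\sigma,W},\mathcal A)\models q$ implies $(\mathcal T_\infty,\mathcal A)\models q$. The converse holds since $\mathcal T_{\sigma,W}\models\mathcal T_\infty$. ∎

**Lemma 18.** *There is a constant $\gamma$ such that every hypothesis with fewer than $2^k$ CIs disagrees with $\mathcal T_\infty$ on an IQ example of size at most $\gamma k$.*

*Proof.* All examples used below have size $O(k)$. Suppose $\mathcal H$ agrees with $\mathcal T_\infty$ on them. Writing inclusions as examples, we see that $\mathcal H\models\mathcal T_\infty$ and that $\mathcal H$ has no nontrivial RI.

For $S\subseteq\{A_1,B_1,\dots,A_k,B_k\}$, let $\mathcal A_S$ assert $N$ and the names in $S$ of a single individual $a$. Its chase $\mathcal K_S$ is a tree of depth $k+1$ with at most one successor per element and role. These trees differ only in the names at the root, and the root has $\mathsf{Goal}$ iff $S$ contains a selection.

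We show that $\mathcal K_S$ is a model of $\mathcal H$. Let $\mathcal K$ be the canonical model of $\mathcal H$ and $\mathcal A_S$. The two interpretations agree at $a$ on all concepts $\exists w.\top$ and $\exists w.A$ with $w$ a word of at most $k+2$ roles. In particular, neither has a path of length $k+2$ from $a$. Relating elements reached from $a$ by the same word is therefore a simulation from $\mathcal K$ to $\mathcal K_S$.

Since $\mathcal H\models\mathcal T_\infty$, there is also a homomorphism from $\mathcal K_S$ to $\mathcal K$ fixing $a$. It sends each element to one reached by the same word, and hence to an equivalent one. Thus $\mathcal K_S\models\mathcal H$.

For a selection $S$, let $\mathcal K_S^-$ be $\mathcal K_S$ without $\mathsf{Goal}$ at the root. Since $(\mathcal H,\mathcal A_S)\models\mathsf{Goal}(a)$, it violates a CI of $\mathcal H$, necessarily at the root.

Suppose that, for distinct selections $S$ and $S'$, both $\mathcal K_S^-$ and $\mathcal K_{S'}^-$ violate the same CI $C\sqsubseteq D$. The root of $\mathcal K_{S\cap S'}$ has the same subtrees as their roots, and exactly the names common to both. So it satisfies $C$, and hence $D$. But then the root of $\mathcal K_S^-$ satisfies $D$, a contradiction. Therefore $\mathcal H$ has at least $2^k$ CIs. ∎

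*Proof of Theorem 7.* Suppose a polynomial query learner exists. On the targets $\mathcal T_{\sigma,W}$, with counterexamples of size at most $\gamma k$, the number and the total size of its queries are bounded by a polynomial $b(k)$. Choose $k$ with $(1+\gamma k)\,b(k)\le2^k-2$.

Answer membership queries according to $\mathcal T_\infty$, and equivalence queries with the examples from Lemma 18. While the learner is within its bound, the examples involved have total size at most $2^k-2$. By Lemma 17, there are then distinct words $\sigma,\sigma'$ and a conjunction $W$ such that all answers so far are correct for both $\mathcal T_{\sigma,W}$ and $\mathcal T_{\sigma',W}$. So the learner must respect its bound in the next query too. In particular, its hypotheses have fewer than $2^k$ CIs.

The learner must eventually halt, with the same output for two such targets. They are not equivalent: the first entails $A_1\sqsubseteq\exists u_1.\exists\sigma.W$, and the second does not, as the model $\mathcal I'$ in the proof of Lemma 17 shows. This is a contradiction. ∎
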